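\documentclass{article}
\usepackage{amsmath,amssymb,times}

\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{pf}{\par\noindent{\em Proof:~}}{\hfill{\scriptsize$\blacksquare$}\par\medskip}
\newcommand{\PP}{{\sf P}}
\newcommand{\NP}{{\sf NP}}
\newcommand{\PW}{\textsc{PcWNC}}
\newcommand{\DM}{\textsc{3-DM}}

\title{Which Scoring Rules Welcome New Candidates?\\
Dichotomies for Truncated Rules and,\\ with One New Candidate, for Bounded Pure Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters have ranked some candidates, and $k$ more are about to join. Chevaleyre, Lang, Maudet, Monnot and Xia determined, for $K$-approval, when it is hard to decide whether an initial candidate can still be a cowinner. We extend their dichotomy to every scoring vector made of a fixed list of positive integers followed by zeros, both for each fixed $k$ and for $k$ given in the input. For $k=1$ we classify all pure scoring rules with finitely many score values. The frontier depends on the arithmetic of the scores. We also show that, unless $\PP=\NP$, no \PP\ versus \NP-complete dichotomy holds for all pure scoring rules.
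\end{abstract}

\section{Introduction}

A committee that has already ranked its applicants may learn that a few late files will be admitted. Until these files are read, each member might insert them anywhere in her ranking. The committee would nevertheless like to release the applicants who no longer have a chance. {\em For which scoring rules can it identify them efficiently?}

This problem was studied by Chevaleyre {\em et al.}~\cite{CLMMX}. Their main result concerns $K$-approval with $k$ new candidates: the problem is \NP-complete if $K\ge3$ and $k\ge3$, and polynomial otherwise. They also proved that it is polynomial for Borda, and that one new candidate makes it hard for $\langle3,2,1,0,\ldots,0\rangle$. Baumeister {\em et al.}~\cite{BRR} extended the last result to $\langle s_1,s_2,1,0,\ldots,0\rangle$ with $s_1>s_2>1$. Two questions raised in~\cite{CLMMX} have, to our knowledge, remained open. One is to characterize the rules that are hard with a single new candidate. The other is to find a classification like the one known for the general possible winner problem~\cite{BD,BR}.

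Our answers involve an arithmetic condition. Call a pair of coprime integers $a>b\ge1$ {\em good} if
\[ b=1\qquad\mbox{or}\qquad a=2b-1, \]
and {\em bad} otherwise. Scores are normalized so that the least is $0$ and their greatest common divisor is $1$.

\begin{itemize}
\item We classify every {\em truncated} rule $\langle s_1,\ldots,s_K,0,\ldots,0\rangle$ with fixed $s_1\ge\cdots\ge s_K>0$, for every fixed $k$ and for $k$ in the input (Theorem~\ref{th-trunc}). The dichotomy of~\cite{CLMMX} is the case $s_1=s_K$. For instance, for each fixed $k$, the rule $\langle a,b,0,\ldots,0\rangle$ is polynomial if $(a,b)$ is good and \NP-complete if it is bad. So $\langle5,3,0,\ldots\rangle$ is easy, while $\langle5,2,0,\ldots\rangle$ and $\langle5,4,0,\ldots\rangle$ are hard.
\item For one new candidate we classify every pure rule with finitely many score values (Theorem~\ref{th-one}). The problem is polynomial if the rule has two values, if it has three values $a>b>0$ with $(a,b)$ good, or if it is concave. It is \NP-complete in all other cases.
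\item If $\PP\ne\NP$, there is a pure rule with infinitely many score values for which the problem with one new candidate is neither polynomial nor \NP-complete (Theorem~\ref{th-ladner}).
\end{itemize}

Section~\ref{background} fixes the notation, and Section~\ref{losses} restates the problem in terms of lost points. Section~\ref{easy} gives the algorithms and Section~\ref{hard} the reductions. Section~\ref{general} assembles the two dichotomies, and Section~\ref{unbounded} deals with infinitely many score values. Section~\ref{related} discusses earlier work, and Section~\ref{conclu} lists the cases that remain open.

\section{Background and notation}\label{background}

A {\em scoring rule} provides, for each number $m$ of candidates, a vector $\vec s^{\,m}=\langle s_1,\ldots,s_m\rangle$ of nonincreasing integers, computable in time polynomial in $m$. A vote is a linear order and gives $s_j$ points to the candidate in position $j$. We call $s_j$ the {\em value} of position $j$. Votes are unweighted, and the candidates with the greatest total are the {\em cowinners}.

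A rule is {\em pure}~\cite{BD} if each $\vec s^{\,m+1}$ is obtained by inserting one entry into $\vec s^{\,m}$. A pure rule is {\em bounded}~\cite{CK} if it uses finitely many values $v_1>\cdots>v_{r+1}$. All of them occur in $\vec s^{\,m}$ once $m$ is large. We exclude the constant rule and normalize so that $v_{r+1}=0$ and $\gcd(v_1,\ldots,v_r)=1$. We write $e=v_1-v_2$. Truncated rules are bounded pure rules.

Let $d_j=s_j-s_{j+1}$. A vector is {\em concave} if $d_1\le\cdots\le d_{m-1}$, and a rule is concave if $\vec s^{\,m}$ is concave for all large $m$. For a bounded pure rule and large $m$, the vector is concave exactly when every value other than $v_1$ occurs once and the differences $v_h-v_{h+1}$ are nondecreasing. Multiplicities never decrease with $m$. Hence a bounded pure rule that is not concave has a nonconcave vector for all large $m$.

\begin{defin}[\cite{CLMMX}]
An instance of \PW\ consists of a set $X$ of initial candidates, a list of $n$ votes over $X$, a candidate $x^*\in X$, and a positive integer $k$ in unary. An {\em extension} inserts $k$ new candidates $y_1,\ldots,y_k$ into every vote. The question is whether $x^*$ is a cowinner in some extension. The problem with $k$ fixed is denoted by $\PW(k)$.
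\end{defin}

Throughout, $m=|X|+k$, and we write $y$ for $y_1$ when $k=1$. An extension in which $x^*$ is a cowinner is {\em winning}. All these problems are in \NP. Instances with $m$ bounded by a constant are solved in polynomial time by listing, vote after vote, the reachable vectors of totals. We may therefore assume that $m$ is large.

We use the following results, numbered as in the arXiv version of~\cite{CLMMX}.

\begin{prop}[\cite{CLMMX}, Propositions 1, 2, 4, 5 and Lemma 6]\label{known}
The following are in \PP:
\begin{enumerate}
\item \PW\ for plurality and for $2$-approval;
\item $\PW(1)$ for $K$-approval, where $K$ may depend on $m$;
\item $\PW(2)$ for $K$-approval;
\item \PW\ on the instances whose scoring vector is concave.
\end{enumerate}
\end{prop}

Our reductions start from \DM. Its input is a set $\mathcal C\subseteq Z_1\times Z_2\times Z_3$, where $Z_1,Z_2,Z_3$ are disjoint sets of size $q$. It asks for a perfect matching, that is, $q$ pairwise disjoint triples. It is \NP-complete when each element is in at most three triples~\cite{GJ}. By repeatedly selecting forced triples, we may assume that each element is in two or three. By taking disjoint copies, we may assume that $q$ exceeds any given constant.

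\section{Possible winners in terms of losses}\label{losses}

Until Section~\ref{unbounded}, either $k=1$ and the rule is bounded and pure, or the rule is truncated and $|X|\ge K$. In both cases the last $k$ entries of $\vec s^{\,m}$ are zero.

Let $S(c)$ be the score of $c\in X$ when the new candidates are ranked last in every vote. If an extension puts $h$ new candidates above the candidate in position $j$ of a vote, this candidate {\em loses} $s_j-s_{j+h}$ points. A position $j\le|X|$ is a {\em slot} if $s_j>s_{j+k}$.

\begin{lemma}\label{slots}
\begin{enumerate}
\item Only candidates in slots can lose points. In each vote, the new candidates together receive exactly the points that are lost.
\item The first slot has value $v_1$. If any candidate loses points in a vote, then the candidate in the last slot loses all its points in that vote.
\item If $k=1$, there are $r$ slots, of values $v_1,\ldots,v_r$.
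\item Let the rule be truncated and $k\ge2$. If $K\le2$, there are $K$ slots. If $K\ge3$, there are at least three, unless $k=2$ and $s_1=s_K$.
\end{enumerate}
\end{lemma}

\begin{pf}
The sum of the points in a vote is constant, which gives (1). A position $j$ that is not a slot has $s_j=s_{j+1}$, so the first slot has value $v_1$. The last slot is the last position of positive value, and its occupant moves down whenever an earlier candidate does. This gives (2). For $k=1$, the slots are the last positions of each positive value, which gives (3). For (4), the positions $\max(1,K-k+1),\ldots,K$ are slots and no later position is. If $k=2$, $K\ge3$ and $s_l>s_{l+1}$ for some $l<K$, then $\min(l,K-2)$ is a third slot.
\end{pf}

For a given $k$, the values of the slots and the possible combinations of losses in a vote do not depend on $m$.

When there are exactly two slots, of values $a>b$, we view a vote as an arc from its {\em tail}, the candidate in the first slot, to its {\em head}, the candidate in the second. Here $\gcd(a,b)=1$ and $e=a-b$. An extension puts each vote in one of the following {\em states}.

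\begin{center}
\begin{tabular}{l|c|c|c}
state & the tail loses & the head loses & shares of the new candidates\\ \hline
0 & $0$ & $0$ & none\\
1 & $0$ & $b$ & $b$\\
2 & $e$ & $b$ & $a$\\
3 (if $k\ge2$) & $e+b$ & $b$ & $a$ and $b$
\end{tabular}
\end{center}

A share can go to any new candidate, except that the two shares of a vote in state 3 go to different ones.

\begin{example}
Under $\langle3,2,0,\ldots\rangle$, a candidate who must lose one point can lose two as a head or one as a tail. Saving a point for the new candidates thus involves two votes, as an edge of a matching involves two vertices. Under $\langle4,3,0,\ldots\rangle$, a candidate who must lose two points can lose three as a head, or one in each of two votes as a tail. The saving now involves three votes. The first pair is good and the second is bad.
\end{example}

\section{Two slots and a good pair}\label{easy}

In this section there are two slots, and their values $(a,b)$ form a good pair. We may assume that $x^*$ never loses as a tail. Indeed, such a vote can be changed to state 1, with the share $b$ going to the candidate who had the share $a$. This raises the score of $x^*$ and of nobody else.

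\subsection{One new candidate}

\begin{lemma}\label{minloss}
Given the votes, an integer $\beta^*$, and integers $D(c)$ for $c\ne x^*$, call an assignment of states {\em admissible} if every $c\ne x^*$ loses at least $D(c)$, while $x^*$ loses in exactly $\beta^*$ votes as a head and in none as a tail. In polynomial time we can find an admissible assignment of least total loss, or report that none exists. If $b=1$, the assignment found also has the least number of votes in states 2 and 3.
\end{lemma}

\begin{pf}
Let $\kappa=0$ if $k=1$, and $\kappa=1$ otherwise. Fix $c\ne x^*$, of in-degree $I$; all the parameters below depend on $c$. In an assignment, let $\alpha$ count the outgoing arcs of $c$ in states 2 and 3, and let $\beta$ count its incoming arcs in nonzero states. Let $\mu$ be $\beta$ plus the number of its outgoing arcs in state 3. Then $c$ loses $e\alpha+b\mu$, and $\beta\le\mu\le I+\kappa\alpha$.

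Let $\alpha_0$ be the least nonnegative integer with $e\alpha_0+b(I+\kappa\alpha_0)\ge D(c)$. Every admissible assignment has $\alpha\ge\alpha_0$, so we reject if $\alpha_0$ exceeds the out-degree of $c$. Put $J=I+\kappa\alpha_0$. Let $\mu_0\le J$ be the least nonnegative integer such that $L_0=e\alpha_0+b\mu_0\ge D(c)$, and put
\[ \rho=\min(\mu_0,\;L_0-D(c)). \]
If $\mu_0>0$ then $L_0-D(c)<b$. So $\rho>0$ implies $b\ge2$, and hence $e=b-1$.

\smallskip
{\em A normal form.} We claim that some optimal assignment gives every $c\ne x^*$ at most $\kappa\alpha_0$ outgoing arcs in state 3, and satisfies
\begin{equation}\label{normal}
\alpha=\alpha_0,\ \ \mu_0\le\mu\le J\qquad\mbox{or}\qquad(\alpha,\mu)=(\alpha_0+h,\mu_0-h),\ \ 1\le h\le\rho.
\end{equation}
We may change an outgoing arc of $c$ from state 2 or 3 to state 1, change an incoming arc from state 0 to state 1, and, if $\kappa=1$, switch an outgoing arc between states 2 and 3. None of this affects the parameters of another candidate. So we can reach any $(\alpha',\mu')$ with $\alpha_0\le\alpha'\le\alpha$ and $\beta\le\mu'\le J$. Taking $\beta'=\min(I,\mu')$, we use at most $\kappa\alpha_0$ outgoing arcs in state 3.

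If $\beta\ge\mu_0$, move to $(\alpha_0,\beta)$. If $\beta<\mu_0$ and $c$ loses at least $L_0$, move to $(\alpha_0,\mu_0)$. Otherwise $\mu_0>0$, and $c$ loses $L_0-h$ with $1\le h\le L_0-D(c)<b$. Then $e=b-1$ and
\[ e\alpha+b\mu=e(\alpha_0+h)+b(\mu_0-h). \]
Reducing modulo $b$ gives $\alpha\equiv\alpha_0+h$. Hence $\alpha\ge\alpha_0+h$ and $\beta\le\mu\le\mu_0-h$. In particular $h\le\rho$, and we move to $(\alpha_0+h,\mu_0-h)$. In each case $c$ still loses at least $D(c)$, and no more than before. This proves the claim.

\smallskip
{\em A matching problem.} Build an undirected graph with one node for each vote and $\kappa\alpha_0$ {\em spare} nodes for each $c\ne x^*$. A {\em tail token} of a candidate is a further node adjacent to its outgoing votes. A {\em head token} is a node adjacent to its incoming votes and to its spare nodes. Each $c\ne x^*$ receives:
\begin{itemize}
\item $\alpha_0$ compulsory tail tokens;
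\item $J-\mu_0$ optional head tokens, whose edges have weight $b$;
\item $\rho$ {\em couples}, each made of a compulsory tail token and a compulsory head token joined by an edge. The edges from this tail token to votes have weight $1$.
\end{itemize}
If $x^*$ has in-degree $I^*$, it receives $I^*-\beta^*$ compulsory head tokens; we reject unless $0\le\beta^*\le I^*$. All unspecified weights are zero.

Consider a matching that covers the compulsory tokens. Put a vote in state 0 if it is matched to a head token, in state 2 if it is matched to a tail token, and in state 1 if it is unmatched. For each unmatched spare node of $c$, raise one outgoing arc of $c$ from state 2 to state 3. Suppose that $h$ couples of $c$ are not matched internally and that $h'$ optional tokens of $c$ are matched. Then $\alpha=\alpha_0+h$ and $\mu=J-h-h'$, so $c$ loses
\[ e\alpha_0+bJ-(h+bh')\ \ge\ L_0-\rho\ \ge\ D(c). \]
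The assignment is therefore admissible, and its total loss is a constant minus the weight of the matching.

Conversely, take an assignment in normal form. In the first case of (\ref{normal}), match all couples of $c$ internally and use $J-\mu$ optional tokens. In the second, split $h$ couples and use all optional tokens. Match the available tail tokens to the outgoing votes in states 2 and 3. Match the $J-\mu$ available head tokens to the $I-\beta$ incoming votes in state 0 and to $\kappa\alpha_0-(\mu-\beta)$ spare nodes. Match the tokens of $x^*$ to its incoming votes in state 0. This matching covers the compulsory tokens and yields the same total loss.

It remains to find a heaviest matching that covers the compulsory tokens. Edmonds' algorithm~\cite{Edmonds} does so in polynomial time, after we add to each edge a large bonus for each compulsory endpoint. If $b=1$ there are no couples, so every $c\ne x^*$ has $\alpha=\alpha_0$, the least possible.
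\end{pf}

\begin{prop}\label{easy-one}
For a bounded pure rule with values $a>b>0$ and $(a,b)$ good, $\PW(1)$ is in \PP.
\end{prop}

\begin{pf}
Try every $\beta^*\le n$. The final score of $x^*$ is $T=S(x^*)-b\beta^*$. Apply Lemma~\ref{minloss} with $D(c)=S(c)-T$. Accept if the least total loss, which is the score of $y$, is at most $T$.
\end{pf}

\subsection{Any fixed number of new candidates}

With $k\ge2$, the shares must also be divided among the new candidates. Let $\nu=(\nu_1,\nu_2,\nu_3)$ count the votes in the three nonzero states. The total loss is $W(\nu)=b\nu_1+a\nu_2+(a+b)\nu_3$. We say that $\nu$ is {\em $T$-feasible} if the shares can be distributed so that each new candidate gets at most $T$ points.

\begin{lemma}\label{exchange}
There is a constant $C$, depending only on $a$, $b$ and $k\ge2$, with the following property. If $\nu$ is $T$-feasible, $W(\nu')\le W(\nu)$, and $\nu'_i\ge\min(\nu_i,C)$ for $i=1,2,3$, then $\nu'$ is $T$-feasible.
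\end{lemma}

\begin{pf}
We first choose a large constant $C_0$, and then a much larger $C$.

Suppose that two coordinates of $\nu'$ are at least $C_0$. Spread the votes of each state as evenly as possible over their possible recipients, which are ordered pairs in the case of state 3. Every score is then within a constant, independent of $C_0$, of $W(\nu')/k\le T$. Reassigning a vote in state 1 or 2 moves $b$ or $a$ points from one new candidate to another. Swapping the shares of a vote in state 3 moves $a-b$ points. Any two of these three numbers are coprime. By B\'ezout's identity, a bounded number of operations on the two abundant states moves exactly one point between any two new candidates. A bounded number of such transfers makes all scores at most $\lceil W(\nu')/k\rceil\le T$. For large $C_0$, every recipient holds enough votes for all these operations.

Otherwise there is a state $i$ such that $\nu'_j<C_0$ for both $j\ne i$. The hypothesis gives $\nu_j\le\nu'_j$ for these $j$. If $\nu_i\le C$, then also $\nu_i\le\nu'_i$, and $W(\nu')\le W(\nu)$ forces $\nu'=\nu$. So assume $\nu_i>C$, and start from a feasible distribution for $\nu$. We must insert fewer than $2C_0$ {\em extra} votes of the other two states. Let $L$ be their total loss, let $w$ be the loss in a vote of state $i$, and let $h=\lceil L/w\rceil$. Then $h$ is bounded independently of $C$, and $\nu'_i\le\nu_i-h$. It suffices to insert the extra votes while deleting $h$ votes of state $i$.

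If $i\in\{1,2\}$, first add votes of state $i$ until no new candidate can take another. Since $T\ge C/k$ and the other states contribute a bounded amount, every new candidate now holds at least $h$ votes of state $i$. Each extra vote in state 3 has a share $w$; give it to $y_1$ in place of a vote of state $i$. If there are $l$ such votes, the remaining extra shares total $L-lw$. Give them to $y_2$ in place of $h-l$ votes of state $i$.

If $i=3$, some $h$ votes in state 3 have the same ordered pair of recipients. Deleting them frees $ha$ points at one candidate and $hb$ at another. If there are at most $h$ extra shares of each size, they fit in the respective spaces. Otherwise $h$ extra shares of one size fill the corresponding space exactly. The others fit in the second space because $L\le h(a+b)$.
\end{pf}

\begin{prop}\label{easy-fixed}
If $(a,b)$ is good, then $\PW(k)$ for $\langle a,b,0,\ldots,0\rangle$ is in \PP\ for every fixed $k$.
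\end{prop}

\begin{pf}
Let $k\ge2$. Try every set $F$ of at most $3C$ votes, every assignment of nonzero states to $F$, and every number $\beta^*$ of votes outside $F$ in which $x^*$ loses as a head. These choices determine the final score $T$ of $x^*$. Apply Lemma~\ref{minloss} to the votes outside $F$, where $D(c)$ is $S(c)-T$ minus the loss of $c$ in $F$. Accept if the resulting count vector $\nu'$, including $F$, is $T$-feasible. This is tested by dynamic programming over the $(T+1)^k$ vectors of scores of the new candidates.

An accepted assignment gives a winning extension. Conversely, let $\nu$ be the count vector of a winning extension. One trial chooses $\min(\nu_i,C)$ of its votes in each state $i$, with their states and the right $\beta^*$. In this trial $W(\nu')\le W(\nu)$, and Lemma~\ref{exchange} shows that we accept.
\end{pf}

\subsection{The number of new candidates as part of the input}

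\begin{prop}\label{easy-input}
For every $a\ge2$, \PW\ for $\langle a,1,0,\ldots,0\rangle$ is in \PP.
\end{prop}

\begin{pf}
The case $|X|=1$ is trivial, and by Proposition~\ref{easy-fixed} we may assume $k\ge4(a+1)$. For a count vector $\nu$, let $A=\nu_2+\nu_3$ and $B=\nu_1+\nu_3$ be the numbers of large and small shares, and let $U=\nu_1+\nu_2+\nu_3$. We claim that $\nu$ is $T$-feasible if and only if
\[ aA+B\le kT\qquad\mbox{and}\qquad A\le k\lfloor T/a\rfloor. \]
This suffices, since for each $\beta^*$ Lemma~\ref{minloss} minimizes both left-hand sides at once.

The conditions are clearly necessary. Assume that they hold. If $2U\le k$, give each share to a different candidate. Otherwise $U>2(a+1)$. Spread the large shares evenly, so that $y_i$ gets $A_i\le\lfloor T/a\rfloor$ of them. We want to give $y_i$ at most $\min(T-aA_i,\,U-A_i)$ small shares. If the first term is the minimum for every $i$, these bounds sum to $kT-aA\ge B$. If not, then since the $A_i$ differ by at most one, every bound is at least $U-U/k-1-a\ge U/4$. The bounds then sum to at least $U\ge B$. So the small shares can be placed, and nobody holds more than $U$ shares.

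Join a large share to a small one when their owners differ. An independent set of this bipartite graph lies within one side or belongs to one owner, so it has size at most $U$. By K\H onig's theorem there is a matching of size $A+B-U=\nu_3$. Use its edges for the votes in state 3, and the other shares for the votes in states 1 and 2.
\end{pf}

\section{Hardness}\label{hard}

New candidates can be inserted into every vote, including the votes whose only purpose is to set the scores. Moreover, the number of points that the new candidates may collect is the score of $x^*$, so it cannot be chosen freely. We first prove hardness for a problem with an explicit budget, and then turn its instances into elections.

\subsection{Schemes}

Fix the rule and $k$. Fix also one of its values $u$, with $u=0$ if $k\ge2$. Candidates will later be kept in positions of value $u$ in the votes where they play no part. Let $g=\prod_{i<j}(v_i-v_j)$, where the indices range over all $r+1$ values. This constant is a multiple of every positive value.

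\begin{defin}
A {\em scheme} consists of a set $E$ of candidates other than $x^*$, a list of rows, and an integer {\em budget} $B$. A {\em row} places distinct members of $E\cup\{x^*\}$ in some of the slots and leaves the other slots blank. It is {\em solo} if it places one candidate, and {\em empty} if it places none. The candidate $x^*$ occurs only in solo rows.

Let $R(c)$ be the sum, over the rows containing $c$, of the value of its slot minus $u$. The {\em demand} of $c\in E$ is $D(c)=R(c)-R(x^*)$. A {\em solution} inserts the new candidates into each row so that every $c\in E$ loses at least $D(c)$ and the total loss, blank slots included, is at most $B$.
\end{defin}

If a solution exists, there is one in which $x^*$ loses nothing: rank the new candidates last in the rows of $x^*$. A {\em scheme reduction} is a polynomial-time map from \DM\ instances to schemes with the following properties.
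\begin{itemize}
\item[(S1)] A positive instance gives a scheme with a solution. A negative instance gives a scheme with none, even if empty rows and solo rows at the first slot are added while the demands and the budget are kept.
\item[(S2)] $|R(x^*)|$ is bounded by a constant, $|E|\ge q$, $B\ge q$, and $B\equiv R(x^*)\pmod g$.
\item[(S3)] If $u=v_1$, then $R(x^*)$ is a nonpositive multiple of $e$.
\end{itemize}

\subsection{Two slots and a bad pair}

Let $t,\delta\ge1$. A {\em $(t,\delta)$-packing} of a digraph is a set $A$ of vertices that can each pick $t$ outgoing arcs, so that no picked arc enters $A$ and at most $\delta$ enter any other vertex. Subsets of packings are packings.

\begin{lemma}\label{packing}
Let $t+\delta\ge3$. From a \DM\ instance we can build in polynomial time a digraph with $N$ vertices and with in- and out-degrees at most $t+\delta+1$, and an integer $\tau\in[q,N]$, such that the instance is positive if and only if there is a $(t,\delta)$-packing of size $\tau$.
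\end{lemma}

\begin{pf}
A {\em private sink} is a fresh vertex with one incoming arc and no other arc. Let $t'=\min(t,3)$, so that $3-t'\le\delta$.

For each element $z$, create a vertex $z$ and $\delta-1$ {\em fillers}. Each filler has one arc to $z$ and $t-1$ arcs to private sinks. For each triple, create a vertex with arcs to its first $t'$ elements and to $t-t'$ private sinks. For each other element $z$ of the triple, create a {\em link} with one arc to $z$, one to the triple, and $t-1$ to private sinks. Let $F$ be the number of fillers and links, and put $\tau=F+q$.

Given a perfect matching, take its triples together with all fillers and links. A link picks its private sinks and one more arc: the arc to its element if its triple is in the matching, and the arc to its triple otherwise. Each element receives $\delta$ picked arcs, and each unused triple receives $3-t'$. This is a packing of size $\tau$.

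Conversely, let $A$ be a packing of size $\tau$, and let $M$ be its set of triples. Let $n_z$ be the number of triples of $M$ containing $z$. Let $f_z$ be the number of fillers and links that point to $z$ and lie outside $A$. Elements and sinks cannot be in $A$, so $|M|-\sum_zf_z=q$. A filler or triple in $A$ picks all its arcs. A link in $A$ whose triple is in $M$ must pick the arc to its element. Thus $z$ receives at least $\delta-1+n_z-f_z$ picked arcs, which gives $n_z\le1+f_z$. Deleting at most $f_z$ triples of $M$ for each $z$ leaves $q$ disjoint triples.
\end{pf}

For $\Delta\ge t+\delta+1$, the {\em $\Delta$-rows} of such a digraph are one row for each arc, together with solo rows that make every vertex occupy each of the two slots exactly $\Delta$ times.

We use the following observation twice. Suppose that each vertex of a set $A$ picks $t$ rows of which it is the tail, and that no picked row has its head in $A$. The {\em excess} is the number of picked rows with a blank head plus, for each vertex, the number of picked rows entering it beyond the first $\delta$. Discarding one picking vertex per unit of excess leaves a packing. So
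\begin{equation}\label{excess}
\mbox{there is a $(t,\delta)$-packing of size at least $|A|-\mbox{excess}$.}
\end{equation}

\begin{lemma}\label{scheme-two}
If there are exactly two slots and their values form a bad pair $(a,b)$, there is a scheme reduction.
\end{lemma}

\begin{pf}
We have $b\ge2$ and $\gcd(e,b)=1$. Choose $t\in\{1,\ldots,b-1\}$ and $\delta\ge1$ with
\[ te+1=\delta b. \]
If $t=\delta=1$, then $a=2b-1$. Since the pair is bad, $t+\delta\ge3$.

Take the digraph of Lemma~\ref{packing}. Let $E$ be its vertex set, and use its $\Delta$-rows with $\Delta=t+\delta+1$. Give $x^*$ exactly $\Delta-t$ solo rows at the first slot and $\Delta+t$ at the second. Every demand is then $te$, and (S3) holds. Put $B=N\delta b-\tau\ge N$.

Adding an isolated vertex raises $B$ by $\delta b$. Adding a vertex with $t$ private sinks, and raising $\tau$ by one, raises $B$ by $(t+1)\delta b-1$. Neither operation changes the answer, and the two increments are coprime. A bounded number of them therefore gives $B\equiv R(x^*)\pmod g$, and (S2) holds.

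Given a packing $A$ of size $\tau$, put the picked rows in state 2. For each vertex outside $A$, put further incoming rows in state 1 until it loses as a head exactly $\delta$ times. The members of $A$ lose $te=\delta b-1$ and the other vertices lose $\delta b$. The total loss is $B$.

Conversely, take a solution, possibly with the additional rows allowed in (S1). Let $A$ be the set of vertices that lose exactly $te$. Suppose that such a vertex loses as a tail in $l$ rows. Each of these losses is $e$ or $e+b$, so $l\le t$ and $le\equiv te\pmod b$. As $t<b$, we get $l=t$. Hence the vertex loses nothing as a head. Let it pick these $t$ rows; their heads lose points, and so lie outside $A$.

A vertex outside $A$ loses at least $\delta b$, and it loses at least $b$ for each picked row entering it. Each picked row with a blank head causes a further loss of $b$. The total loss is thus at least $N\delta b-|A|+\mbox{excess}$. Since it is at most $B$, (\ref{excess}) gives a packing of size $\tau$.
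\end{pf}

\subsection{Three or more slots}

\begin{lemma}\label{scheme-three}
If there are at least three slots, there is a scheme reduction.
\end{lemma}

\begin{pf}
Take $g$ disjoint copies of the \DM\ instance. For each original element $z$, create $g-1$ pairs of fresh elements. Each pair has one member in each of the two classes not containing $z$, and forms a new triple with each of the $g$ copies of $z$. The three enlarged classes $E_1,E_2,E_3$ have the same size.

A fresh element is in exactly $g$ triples. A set of triples covering every element exactly $g$ times must therefore contain all the new triples, and these cover every copied element $g-1$ times. So such a {\em $g$-fold cover} exists if and only if the instance is positive.

Let $j_1<j_2<j_3$ be the last three slots, and let $\ell_h=s_{j_h}-s_{j_h+k}>0$ be the greatest possible loss in slot $j_h$. Put $E=E_1\cup E_2\cup E_3$. Each triple gives a row with its member of $E_h$ in slot $j_h$. Add solo rows so that each $c\in E_h$ occupies slot $j_h$ exactly $3g$ times. At this point $R(c)-g\ell_h$ is a bounded multiple of $g$.

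Let $j_0$ be the first slot if $u<v_1$, and the second slot if $u=v_1$. Then $j_0\ne j_3$, and $w=s_{j_0}-u$ is a nonzero divisor of $g$. If $u=v_1$, then $w=-e$. For a sufficiently large constant $M$, add solo rows at $j_0$ so that
\[ R(x^*)=Mgw,\qquad R(c)=Mgw+g\ell_h\quad(c\in E_h). \]
The demand of $c\in E_h$ is $g\ell_h$. Let $B$ be the sum of the demands. Then (S2) and (S3) hold.

Given a $g$-fold cover, insert all new candidates just above slot $j_1$ in its rows, and rank them last elsewhere. This is a solution.

Conversely, in any solution each $c\in E$ loses exactly its demand, and no blank slot loses anything. By Lemma~\ref{slots}, nothing is lost in a row whose last slot is blank. This includes the additional rows allowed in (S1). Let $\mathcal M$ be the set of triples in whose rows something is lost. A member of $E_3$ loses $\ell_3$ in each row of $\mathcal M$ containing it, so it is in at most $g$ of them. For $h\le2$, a member of $E_h$ loses only in rows of $\mathcal M$, and at most $\ell_h$ in each, so it is in at least $g$ of them. The classes have equal sizes, so all these bounds are tight. Thus $\mathcal M$ is a $g$-fold cover.
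\end{pf}

\subsection{From schemes to elections}

\begin{prop}\label{hard-main}
Suppose that the rule is truncated and $k$ is any fixed positive integer, or that the rule is bounded, pure and not concave and $k=1$. If there are at least three slots, or exactly two slots whose values form a bad pair, then $\PW(k)$ is \NP-complete.
\end{prop}

\begin{pf}
We describe one construction for each value $u$, and choose $u$ and $m$ at the end. Take the scheme given by Lemma~\ref{scheme-two} or~\ref{scheme-three}. Let $n_0$ be its number of rows, $N=|E|$ and $R_0=R(x^*)$. Since $q$ is large, $B\ge\max(R_0,v_1)$.

Each construction adds rows and candidates. All candidates named in rows are {\em key} candidates. A row becomes a vote as follows. The key candidates absent from it go to positions of value $u$ that are not slots, and {\em dummy} candidates fill the remaining positions.

We subtract $u$ from every entry of the scoring vector, which does not change the cowinners. A key candidate then gets zero, in every extension, from a row that does not contain it. When $k=1$, the score of $y$ in a vote is the loss in that vote minus $u$. In Cases 1 and 2, each dummy will occupy a position of original value greater than $u$ in at most one vote, so its score will be at most $v_1-u$.

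\medskip
{\em Case 1: $u=0$.} Take $k$ disjoint copies of $E$ and of the rows not containing $x^*$, and one copy of the rows of $x^*$. Give every key candidate $(B-R_0)/v_1$ further solo rows at the first slot; this is an integer by (S2). Now $S(x^*)=B$, and each copy of $c\in E$ has score $B+D(c)$.

Given a solution in which $x^*$ loses nothing, apply it to every copy, shifting the names of the new candidates cyclically from one copy to the next. Each new candidate gets at most $B$, so the extension is winning.

In a winning extension $x^*$ has at most $B$ points. So all demands are met, and the total loss is at most $kB$. In some copy the loss is at most $B$, and (S1) shows that the instance is positive.

\medskip
{\em Case 2: $0<u<v_1$ and $k=1$.} Put $w_1=v_1-u>0$ and $w_2=v_2-u\ge0$. Let $H$ be the least positive multiple of $u$ such that $T=R_0+Hw_1\ge v_1^3$. Give each member of $E\cup\{x^*\}$ a further $H$ solo rows at the first slot, so that $x^*$ has $T$ points before any loss. Define
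\[
M=\begin{cases}v_1T+1&\mbox{if }w_2=0,\\ \lfloor T/w_2\rfloor&\mbox{if }w_2>0,\end{cases}
\qquad U=\Big\lfloor\frac{T-Mw_2}{e}\Big\rfloor,
\qquad \gamma=w_1M-v_1U.
\]
If $w_2=0$, then $U\le T$. If $w_2>0$, then $U<v_1$ and $M\ge v_1^2$. In both cases $M>v_1U\ge0$, so $\gamma>0$. All these numbers are bounded by a constant.

Add $Z$ auxiliary candidates, each with $M$ solo rows at the first slot, and add $n_1$ empty rows. Here $Z$ is the least nonnegative multiple of $u$ for which
\[ n_1=\frac{B-T+Z\gamma}{u}-n_0-(N+1)H \]
is nonnegative. By (S2), $n_1$ is an integer.

An auxiliary candidate who escapes a loss in $l$ of its rows ends with $Mw_2+le$ points. This is at most $T$ exactly when $l\le U$. In that case $y$ collects at least $v_1(M-U)-uM=\gamma$ points from these $M$ rows. Equality is obtained by ranking $y$ first in $M-U$ of them and last in the others. Let $L$ be the total loss outside the auxiliary candidates' rows. If all auxiliary candidates end with at most $T$ points, the score of $y$ is at least
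\[ L-u\big(n_0+(N+1)H+n_1\big)+Z\gamma\;=\;T+L-B, \]
and this bound can be attained.

A solution in which $x^*$ loses nothing therefore gives a winning extension. In a winning extension everybody has at most $T$ points, so all demands are met and $L\le B$. By (S1) the instance is positive.

\medskip
{\em Case 3: $u=v_1$ and $k=1$.} All scores are now nonpositive. We use auxiliary candidates $z^*,z',z''$ and $z_c$ for $c\in E$, so there are $2N+4$ key candidates. We use a length $m$ at which $v_1$ occurs exactly $2N+5$ times. The vector is not concave, so there are positions $i<j\le m-1$ with $d_i>d_j$. In terms of the original entries, put
\[ \psi=v_1-s_{i+1},\quad \varphi=v_1-s_{j+1},\quad H=gn_0,\quad T=R_0-H\varphi,\quad M=-T/e. \]
We have $e\le\psi\le\varphi$. By (S3), $M$ is an integer and $M\ge H\varphi/e$. Add the following rows.
\begin{itemize}
\item[(a)] $H$ rows with $z^*$ in position $i$ and $x^*$ in position $j$. Position $j$ need not be a slot, but its value is below $v_1$.
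\item[(b)] $M-H\psi/e$ solo rows with $z^*$ in the first slot.
\item[(c)] For every other auxiliary candidate, $M$ rows with this candidate in the first slot. In $H\varphi/(v_1-v_3)\le M$ of the rows of $z_c$, the second slot holds $c$. All the other rows of this kind are solo.
\item[(d)] $n_1=\big(B-R_0+H(s_i-s_{j+1})\big)/v_1-n_0$ empty rows.
\end{itemize}
All these numbers are nonnegative integers.

Consider the score of $z^*$ minus that of $x^*$. In a row of kind (a), it is $s_i-s_j$ if $y$ is below both, $s_i-s_{j+1}$ if $y$ is between them, and $s_{i+1}-s_{j+1}=\varphi-\psi$ if $y$ is above both. The last is strictly the smallest, because $d_i>d_j$. In a row of kind (b), the difference is at least $-e$, with equality only if $y$ is above $z^*$. Over the rows of the scheme it is at least $-R_0$, with equality only if $x^*$ loses nothing there. Elsewhere it is zero. These lower bounds sum to
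\[ H(\varphi-\psi)-(eM-H\psi)-R_0=0. \]

In a winning extension all the bounds are therefore attained, and $x^*$ ends with $T=-eM$ points. Each auxiliary candidate of kind (c) must then lose in all its rows, so $y$ is above the first slot in all of them. Thus $c\in E$ gets exactly $-H\varphi$ from the added rows, and must lose at least $D(c)$ in the scheme. Let $L$ be the total loss in the scheme and in the empty rows. The candidate $y$ gets zero from the rows of kinds (b) and (c), so its score is at least
\[ H(s_i-v_1)+L-v_1(n_0+n_1)\;=\;T+L-B. \]
Hence $L\le B$, and the instance is positive by (S1).

Conversely, take a solution in which $x^*$ loses nothing. Rank $y$ just above $z^*$ in (a), first in (b) and (c), and last in (d). The same computations show that $x^*$ has $T$ points and that neither $y$ nor any key candidate has more. There are at least two dummies, since at least two entries of the vector are below $v_1$. In a row of $z'$ or $z''$, exactly one dummy has a position of value $v_1$. We build the votes with one fixed dummy in this role for $z'$ and another for $z''$. Every dummy then gets at most $-e$ in at least $M$ votes, so it has at most $T$ points. The extension is winning.

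\medskip
{\em The choice of $u$ and $m$.} For a truncated rule, use Case 1 with a fresh dummy for each unoccupied position of positive value, and enough dummies for all key candidates to fit in positions of value zero.

For any other rule, $k=1$. Let $Q-1$ be the greatest number of key candidates in the $r+1$ constructions. Let $n^*$ be the greatest number of rows in those with $u<v_1$. Both numbers are polynomially bounded and independent of $m$. Compute the vector of length $m^*=Q+rQn^*$, and let $u$ be the greatest value that occurs in it at least $Q$ times. Such a value exists because $m^*\ge(r+1)Q$.

If $u<v_1$, take $m=m^*$. Among the first $m-1$ positions, at least $Q-1$ have value $u$ and are not slots. Fewer than $rQ$ positions have a greater value, and there are at least $rQn^*$ dummies. So no dummy needs to occupy such a position twice.

If $u=v_1$, then $v_1$ occurs at least $Q\ge2N+5$ times at length $m^*$. By purity it occurs exactly $2N+5$ times at some length $m\le m^*$, which we find by inspection. As $m>q$, this vector contains all the values and is not concave. So Case 3 applies.
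\end{pf}

\subsection{The number of new candidates as part of the input}

The two kinds of good pairs behave differently when $k$ is not fixed.

\begin{prop}\label{hard-input}
For every $b\ge2$, \PW\ for $\langle2b-1,b,0,\ldots,0\rangle$ is \NP-complete.
\end{prop}

\begin{pf}
Let $a=2b-1$. Fix $\Delta\ge4$ with $\Delta\equiv1\pmod b$, and put $T=\Delta a+(\Delta-1)b$. Then $T=(l+1)b-1$ for some integer $l\ge1$. A new candidate with at most $T$ points holds at most $l$ shares. It can hold exactly $l$ shares if at most one of them is $a$.

Take the digraph of Lemma~\ref{packing} for $(t,\delta)=(2,1)$. Add isolated vertices until $N-\tau=kl$ for an integer $k\ge2\tau$; this $k$ is the number of new candidates. The votes are the $\Delta$-rows, together with $\Delta$ solo rows of $x^*$ at the first slot and $\Delta-1$ at the second. Each blank is filled with a fresh dummy. Then $S(x^*)=T$, every vertex has score $T+b$, and every dummy has at most $a\le T$.

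Given a packing $A$ of size $\tau$, put its $2\tau$ picked rows in state 2. Each member of $A$ loses $2(b-1)\ge b$. For each vertex outside $A$ that receives no picked arc, put one incoming row in state 1. There are $N-\tau=kl$ shares, all from different votes, and at most $k$ of them are $a$. They can therefore be distributed, and the extension is winning.

Conversely, a winning extension has at most $kl=N-\tau$ shares, and every vertex loses at least $b$. Charge one share of each vote in a nonzero state to its head. In state 3, charge the other share to its tail. Let $A$ be the set of uncharged vertices. Such a vertex loses only as the tail of votes in state 2, and loses $b-1$ in each. So it can pick two such votes, and their heads lie outside $A$. The number of shares is at least $N-|A|+\mbox{excess}$. By (\ref{excess}) there is a packing of size $\tau$.
\end{pf}

\section{General case}\label{general}

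\begin{theorem}\label{th-trunc}
Fix integers $s_1\ge\cdots\ge s_K>0$ with greatest common divisor $1$. The complexity of the possible cowinner problem with $k$ new candidates for $\langle s_1,\ldots,s_K,0,\ldots,0\rangle$ is given by the following table, where {\rm NPC} stands for \NP-complete.
\begin{center}\small\upshape
\begin{tabular}{p{5.2cm}|cccc}
& $k=1$ & $k=2$ & fixed $k\ge3$ & $k$ in input\\ \hline
$K\le2$ and $s_K=1$ & \PP & \PP & \PP & \PP\\
$K=2$, $s_2\ge2$ and $s_1=2s_2-1$ & \PP & \PP & \PP & NPC\\
$K\ge3$ and $s_1=s_K$ & \PP & \PP & NPC & NPC\\
$K\ge3$ and exactly two positive values, forming a good pair & \PP & NPC & NPC & NPC\\
all other cases & NPC & NPC & NPC & NPC
\end{tabular}
\end{center}
\end{theorem}

\begin{pf}
The polynomial entries with $s_1=s_K$ are in Proposition~\ref{known}. The other polynomial entries follow from Propositions~\ref{easy-one}, \ref{easy-fixed} and~\ref{easy-input}. The hard entry of the second line is Proposition~\ref{hard-input}.

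By Lemma~\ref{slots}, there are at least three slots in the third line when $k\ge3$, and in the fourth line when $k\ge2$. In the last line the rule has at least three positive values, or two that form a bad pair. For every $k$ it then has at least three slots, or two slots whose values form a bad pair. Proposition~\ref{hard-main} applies in all these cases. Finally, hardness for some fixed $k$ implies hardness when $k$ is in the input.
\end{pf}

\begin{theorem}\label{th-one}
Consider a bounded pure scoring rule with normalized values $v_1>\cdots>v_r>v_{r+1}=0$. Then $\PW(1)$ is in \PP\ if
\begin{enumerate}
\item $r=1$, or
\item $r=2$ and either $v_2=1$ or $v_1=2v_2-1$, or
\item the rule is concave.
\end{enumerate}
In every other case it is \NP-complete.
\end{theorem}

\begin{pf}
Cases (1) and (3) follow from Proposition~\ref{known}, and case (2) is Proposition~\ref{easy-one}. Any other rule is not concave, and by Lemma~\ref{slots} it has at least three slots, or two slots whose values form a bad pair. Proposition~\ref{hard-main} applies.
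\end{pf}

\begin{example}
With one new candidate, $\langle2,1,\ldots,1,0\rangle$ and $\langle3,2,\ldots,2,0\rangle$ are easy, while $\langle4,3,\ldots,3,0\rangle$ is hard. The rule $\langle4,\ldots,4,3,0\rangle$ is easy because it is concave, while $\langle5,\ldots,5,2,0\rangle$ is hard. The rule $\langle2,1,1,0,\ldots,0\rangle$ is easy with one new candidate and hard with two.
\end{example}

\section{Rules with infinitely many values}\label{unbounded}

Borda is concave, and hence easy. One more point for the first position makes it hard. Let $\vec\sigma^{\,m}=\langle m,m-2,m-3,\ldots,1,0\rangle$.

\begin{lemma}\label{almost-borda}
There is a constant $C$ with the following property. Given a \DM\ instance and any $m\ge Cq^2$, we can build in time polynomial in $m$ an equivalent instance of $\PW(1)$ for $\vec\sigma^{\,m}$.
\end{lemma}

\begin{pf}
Let $l=|\mathcal C|$, so that $2q\le l\le3q$. The initial candidates are $x^*$, a candidate $z$, the $3q$ elements, and dummies. We describe a {\em reference extension}; deleting $y$ from it gives the instance. The last two columns below give score differences in one vote.
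\begin{center}\small
\begin{tabular}{c|c|l|c|c}
kind & number & form & $y$ minus $x^*$ & $z$ minus $x^*$\\ \hline
I & $3l$ & begins with $y\,z\,x^*$ & $3$ & $1$\\
II & $4l+2q$ & ends with $z\,x^*y$ & $-1$ & $1$\\
III & $l+q$ & $x^*y\,z$ in positions 2 to 4 & $-1$ & $-2$\\
IV & $l$ & $x^*c_1c_2c_3\,y\,z$ in positions 2 to 7 & $-4$ & $-5$
\end{tabular}
\end{center}
There is one vote of kind IV for each $(c_1,c_2,c_3)\in\mathcal C$, and there are $n=9l+3q$ votes in all. If $T$ is the score of $x^*$, then $z$ has $T$ points and $y$ has $T-3q$. The fraction of votes not of kind II lies between $11/21$ and $8/15$. So $\theta=T/n$ satisfies $0.52m\le\theta\le0.54m$.

We give every element exactly $T+1$ points. Number the elements $h=1,\ldots,3q$. Reserve for each element four votes not of kind IV, with no vote reserved twice. Element $h$ is already placed in the $d\in\{2,3\}$ votes of its triples. In every other vote not reserved for it, give it the position of value $\lfloor\theta\rfloor+h$. Its four reserved votes must then contribute on average
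\[ \theta-d(m-\theta)/4+O(q^2) \]
points. For large $C$ this can be achieved with four integers in $[0.1m,0.4m]$. The positions with these values are free in those votes.

Fill the remaining positions with the dummies, alternately in a fixed order and in its reverse. Two consecutive votes give a dummy at most $m+3q+4$ points. Its total is at most $(n+1)(m+3q+4)/2$, which is less than $T$ since $q$ and $C$ are large.

Given a perfect matching, move $y$ just below $x^*$ in the $q$ corresponding votes. Every element loses one point and $y$ gains $3q$, so $x^*$ is a cowinner.

Conversely, take a winning extension. In every vote, the reference extension minimizes the score of $z$ minus that of $x^*$, and these minima sum to zero. So the winning extension attains all of them. This forces $y$ to be first in kind I, and between $x^*$ and $z$ in kinds III and IV. Thus in every vote $y$ is at least as high as in the reference extension.

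Compared with the reference extension, no initial candidate gains points, and $y$ gains what they lose. Each of the $3q$ elements must lose a point, and $y$ can gain at most $3q$. So every element loses exactly one point and nobody else loses any. In particular $y$ never passes $x^*$, so only votes of kind IV change. Each $c_1\in Z_1$ loses its point in one of these votes, and the other two elements of that triple lose a point there too. These $q$ triples are disjoint.
\end{pf}

\begin{theorem}\label{th-ladner}
If $\PP\ne\NP$, there is a polynomial-time computable pure scoring rule for which $\PW(1)$ is neither in \PP\ nor \NP-complete under many-one reductions.
\end{theorem}

\begin{pf}
Let $\mathcal H$ be a set of even integers, each at least $4$. Use $\vec\sigma^{\,m}$ when $m\in\mathcal H$, and the Borda vector $\langle m-1,\ldots,0\rangle$ otherwise. This rule is pure: inserting $m$ into the Borda vector of length $m-1$ gives $\vec\sigma^{\,m}$, and then inserting $m-1$ gives the Borda vector of length $m+1$. Let $\Pi$ be $\PW(1)$ for this rule. If $\mathcal H$ is finite, then $\Pi\in\PP$ by Proposition~\ref{known}. If $\mathcal H$ contains all large even integers, then $\Pi$ is \NP-hard by Lemma~\ref{almost-borda}.

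We choose $\mathcal H$ by Ladner's delayed diagonalization~\cite{Ladner}. Enumerate the clocked polynomial-time deciders $M_1,M_2,\ldots$ and maps $F_1,F_2,\ldots$ We define a nondecreasing function $f$ with $f(1)=2$, and let $\mathcal H$ consist of the even $m\ge4$ for which $f(m)$ is even.

Given $f(1),\ldots,f(m)$, run the following exhaustive search, in order of length, for $m$ steps. If $f(m)=2i$, look for a string on which $M_i$ disagrees with $\Pi$. If $f(m)=2i+1$, look for a string on which $F_i$ fails to reduce \textsc{Sat} to $\Pi$. Membership is decided by brute force, and the search stops if it needs a value of $f$ that is not yet known. Put $f(m+1)=f(m)+1$ if a string is found, and $f(m+1)=f(m)$ otherwise. Then $f(m)$, and hence the scoring vector, is computable in time polynomial in $m$.

If $f$ is eventually constant, the search eventually examines every string, so the string it looks for does not exist. If the final value is $2i$, then $M_i$ decides $\Pi$, which is \NP-hard. If it is $2i+1$, then $F_i$ reduces \textsc{Sat} to $\Pi$, which is in \PP. Both contradict $\PP\ne\NP$. So $f$ is unbounded, and every $M_i$ and every $F_i$ fails.
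\end{pf}

\section{Related work}\label{related}

\subsection{Possible winners}

Possible winners were defined by Konczak and Lang~\cite{KL} for arbitrary partial votes. In that setting the problem is polynomial for plurality and veto and \NP-complete for all other nonconstant pure scoring rules~\cite{XC,BD,BR}. Chakraborty and Kolaitis~\cite{CK} showed that the same classification holds when each voter ranks a subset of the candidates. In our setting all voters rank the same subset, and their hardness results do not carry over, as the polynomial cases show. Xia {\em et al.}~\cite{XLM} studied the addition of candidates for rules such as Bucklin, Copeland and maximin.

The closest results are those of~\cite{CLMMX,BRR} recalled in the introduction. The $K$-approval entries of Theorem~\ref{th-trunc}, and cases (1) and (3) of Theorem~\ref{th-one}, are due to Chevaleyre {\em et al.} Lemma~\ref{scheme-three} builds on their idea of encoding a triple in one vote and limiting the number of changed votes through the scores of the new candidates. Their flow algorithm for $2$-approval is the precursor of Lemma~\ref{minloss}.

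\subsection{Other dichotomies and techniques}

Hemaspaandra {\em et al.}~\cite{HHS} classified the pure scoring rules for control by adding voters, and Hemaspaandra and Schnoor~\cite{HS} did so for deleting voters and for bribery. Their frontiers also depend on the actual scores, through the single rule $\langle2,1,\ldots,1,0\rangle$. For each of their problems, however, all rules $\langle a,b,0,\ldots,0\rangle$ with $a>b>0$ have the same complexity. It is conjectured in~\cite{HS} that coalitional manipulation has no dichotomy over pure rules; Theorem~\ref{th-ladner} is a statement of this kind for a different problem.

Several of our tools come from earlier work. Encoding degree constraints by tokens in a matching problem goes back to Tutte~\cite{Tutte}. Guessing a bounded part of a solution, as in Proposition~\ref{easy-fixed}, is used in~\cite{HHS} for the same scoring vectors. That paper also keeps a diagonalized rule pure by returning to a fixed vector at every second length. Keeping candidates in a long block of equal scores, as in Proposition~\ref{hard-main}, is a device of~\cite{BD,CK}.

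\section{Conclusion}\label{conclu}

The dichotomy for $K$-approval extends to all truncated scoring rules and every number of new candidates. With one new candidate it extends to all bounded pure rules. In both settings, for fixed $k$ and apart from concave rules, three slots make the problem hard, and with two slots the answer depends on the ratio of their values.

We have not classified the bounded pure rules that are not truncated when $k\ge2$. For rules with infinitely many values, Theorem~\ref{th-ladner} excludes a \PP\ versus \NP-complete dichotomy unless $\PP=\NP$, but it does not settle particular rules such as the harmonic one. Finally, our results concern cowinners. The reductions rely on exact ties, so the unique-winner problem would need its own analysis.

\end{document}
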